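# Which Agent Should Hold the Regularizer? Identification and Speedup Theory for Distributed Composite Optimization with Sub-Weibull Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed composite stochastic mirror descent (DCSMD), each agent may carry its own regularizer, although the objective depends only on their sum. We ask how a given regularizer should be divided among $m$ agents, and show that one agent should hold all of it. On every fixed undirected network with independent sub-Weibull $(\theta,\kappa)$ noises, this agent has the exact structure of the solution, such as its support or rank, at all but a long-run fraction $C\exp\{-c(m\Delta/\kappa)^{1/\theta}\}$ of the iterations. Here $\Delta$ is the nondegeneracy margin, and $C,c$ depend only on $\theta$. The exponent has the best possible order over all splits and networks. On a Gaussian test problem, the agent does as well as centralized proximal SGD with batch size $m^2/2$. Every other proportional split can leave all agents without the structure forever, even in the absence of noise. For smooth losses in Euclidean geometry, a single holder also attains the high-probability rate $\mathcal O(1/\sqrt{mT})$, up to a logarithmic network factor, for every closed convex regularizer. The algorithm itself is unchanged.

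## I. Introduction

A regularizer is usually chosen to produce a sparse or low-rank solution. It therefore matters whether the iterates of an algorithm have this structure exactly, a property called *identification*. Proximal SGD generally lacks it, because fresh noise keeps pushing the iterate over the threshold of the proximal map [3], [5]. Known remedies are dual averaging [3], [4], variance reduction [5], normal maps [6] and large batches [7].

Distribution adds a second obstacle, since averages of sparse vectors are dense. This is the "curse of primal averaging" of [8]. Decentralized composite methods also obtain linear speedup by changing the recursion, through momentum [9] or normal maps with bias correction [10]. The recent analysis [11] of node-specific regularizers takes identification as a hypothesis.

Yu, Shi and Yuan [1] study DCSMD under sub-Weibull noises. Unlike the earlier work [2], they allow agent $i$ to have its own regularizer $\psi_i$. This introduces a free design choice, because any division of a fixed total regularizer defines the same problem. Their bounds grow with the largest Lipschitz constant of the $\psi_i$, and so favor equal shares. We ask which division is actually the right one.

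The closest earlier work is by Das, Chakraborty and Arenas-García [12], to whom the idea of regularizing at fewer nodes with a proportionally larger weight is due. They treat diffusion LMS with a sign term, which does not create exact zeros. Under uniformity and moment approximations, they conclude that the best mean-square deviation is *unchanged*. Networks in which only some agents know the structure also appear in [13], where the regularizers are smoothed. Neither work addresses identification or linear speedup.

With a proximal step, concentrating the regularizer has a large effect. The threshold of the holder is multiplied by $m$. The other agents pass their gradients to it gradually, and on an undirected network this at most doubles the noise variance that it sees.

Our main contributions are as follows.

- We bound the frequency with which a single holder misses the active manifold, for general mirror maps and curved manifolds. On undirected networks the bound does not depend on the topology. The worst noise variance factor is at most $2$ there, and is of exact order $\sqrt m$ on directed networks with weights bounded below.
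- We prove matching lower bounds, and show that a single holder is the only proportional split that identifies on every noiseless instance.
- We prove a high-probability rate with linear speedup up to a logarithm. It uses no tracking, momentum or dual variable, and needs neither a bounded domain nor a Lipschitz regularizer.

**Notation:** $\|\cdot\|$ is a norm on $\mathbb R^n$ with dual $\|\cdot\|_*$. Vectors indexed by agents are stacked as rows of $m\times n$ matrices. The matrix $\mathbf 1x$ has all rows equal to $x$, and $e_\ell x$ has $x$ in row $\ell$ and zeros elsewhere. We write $J=\mathbf 1\mathbf 1^\top/m$ and $a_+=\max\{a,0\}$. The standard normal density and upper tail are $\varphi$ and $Q$. The positive constants $C_\theta,c_\theta$ depend only on $\theta$ and may change between occurrences.

## II. Problem setting

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $f_1,\dots,f_m,r$ be convex. We consider
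$$\min_{x\in\mathcal X}F(x)=\frac1m\sum_{i=1}^m f_i(x)+r(x).$$
A *split* is a probability vector $w$, and it gives agent $i$ the regularizer $\psi_i=mw_ir$. For every split, the objective $\sum_i(f_i+\psi_i)$ of [1] equals $mF$. If $w_\ell=1$, we call $\ell$ the *owner*.

At its iterate $x_{i,t}$, agent $i$ observes $\widehat g_{i,t}=g_{i,t}-\xi_{i,t}$, where $g_{i,t}\in\partial f_i(x_{i,t})$. Let $\mathcal F_t$ be the history through step $t$.

**Assumption 1.** (a) For some $\theta\ge1/2$ and $\kappa>0$,
$$\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\big[\exp\{(\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\}\mid\mathcal F_{t-1}\big]\le2 .$$
(b) Given $\mathcal F_{t-1}$, the noises $\xi_{1,t},\dots,\xi_{m,t}$ are independent.

Part (b) is not assumed in [1]. Theorems 1 and 2(c) below do not use it.

**Assumption 2.** The deterministic communication matrices $W_t$ are doubly stochastic. Their diagonal entries and nonzero entries are at least $\eta>0$. For some $B$, the union of their graphs over each successive block of $B$ steps is strongly connected.

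By [14, Lemma 3.2], there is then a constant $C$ such that
$$\big|[W_t\cdots W_s]_{ij}-1/m\big|\le C\gamma^{t-s},\qquad \gamma=\big(1-\eta/(4m^2)\big)^{1/B}.\tag{1}$$

**Assumption 3.** The functions $f_i$ and $r$ are $G$-Lipschitz on $\mathcal X$, and $\|g_{i,t}\|_*\le G$. The mirror map $\Phi$ is differentiable and $1$-strongly convex. Its Bregman divergence $D_\Phi(x\|y)$ is convex in $y$.

The last assumption describes the structure to be identified.

**Assumption 4.** The minimizer $x^*$ is unique and interior to $\mathcal X$. Each $f_i$ is differentiable at $x^*$, and $\Phi$ is $C^2$ near $x^*$. Put
$$g_i=\nabla f_i(x^*),\quad \bar g=\frac1m\sum_i g_i,\quad H=\nabla^2\Phi(x^*),\quad |x|=\langle Hx,x\rangle^{1/2}.$$
A closed set $\mathcal M\ni x^*$ is a $C^2$ manifold near $x^*$. With $d$ and $\pi$ the distance and projection to $\mathcal M$ in the norm $|\cdot|$, there is $\Delta>0$ such that, near $x^*$,
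$$r(x)-r(\pi(x))+\langle\bar g,x-\pi(x)\rangle\ge\Delta\, d(x).\tag{2}$$

For $H=I$ and $r=\mu\|\cdot\|_1$, inequality (2) holds globally with
$$\mathcal M=\{x:\operatorname{supp}x\subseteq\operatorname{supp}x^*\},\qquad \Delta=\mu-\max_{k\notin\operatorname{supp}x^*}|[\bar g]_k| .\tag{3}$$
In general, (2) is the sharpness property of active manifolds [15]. It covers group sparsity and the nuclear norm at nondegenerate solutions. It constrains only the average $\bar g$, so the individual gradients may differ arbitrarily.

The projection $\pi$ is $C^1$ near $x^*$ by the tubular neighborhood theorem. Strong convexity gives $|\cdot|_*\le\|\cdot\|_*$ for the dual norm of $|\cdot|$.

## III. Main results and discussions

Starting from deterministic points of $\mathcal X$, the algorithm of [1] is
$$y_{i,t}=\sum_j[W_t]_{ij}x_{j,t},\qquad x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widehat g_{i,t},x\rangle+\frac{D_\Phi(x\|y_{i,t})}{\alpha_t}+\psi_i(x)\Big\}.\tag{4}$$
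Unless stated otherwise, $\alpha_t=1/\sqrt{t+1}$. The *miss frequency* of agent $i$ is
$$\rho_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(x_{i,t}\notin\mathcal M).$$

Let $\ell$ be the owner and $\Pi=I-e_\ell e_\ell^\top$. Let $\Xi_t$ and $\mathbf g$ have rows $\xi_{i,t}$ and $g_i$. Define $N_1=0$ and
$$N_{t+1}=\Pi(W_tN_t+\Xi_t-\mathbf g),\qquad Z_t=[W_tN_t+\Xi_t-\mathbf g]_\ell+m\bar g.\tag{5}$$
Thus $Z_t$ is the fluctuation of the input that the owner would receive if it were held fixed. The first result reduces identification to this linear process.

**Theorem 1.** *Let Assumptions 1(a) and 2–4 hold, and let $\ell$ be the owner. For every $0\le a<m\Delta$,*
$$\rho_\ell\le\frac1{m\Delta-a}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(|Z_t|_*-a)_+ .$$

For a fixed network $W_t=W$, let $(\omega_s)$ be the Markov chain with transition matrix $W$. Define
$$\tau=\min\{s\ge1:\omega_s=\ell\},\qquad h_{j,s}=\mathbb P_\ell(\omega_s=j,\ \tau>s),\qquad V=\sum_{s\ge0}\sum_jh_{j,s}^2 .$$

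**Theorem 2.** *Let Assumptions 1–4 hold, let $W_t=W$, and let $\ell$ be the owner. Then*
$$\rho_\ell\le C_\theta\exp\Big\{-c_\theta\Big(\frac{m\Delta}{\kappa\sqrt V}\Big)^{1/\theta}\Big\}.\tag{6}$$

*(a) If $W$ is symmetric, then $V=1+\mathbb P_\ell(\tau\text{ is even})\le2-W_{\ell\ell}$.*

*(b) In general $V\le10\sqrt m/\eta$. The directed cycle with weights $1/2$ has $V\ge\sqrt m/20$.*

*(c) Without Assumption 1(b), inequality (6) holds with $m$ in place of $V$.*

To test sharpness, we use the *scalar problem*: $\mathcal X=\mathbb R$, $\Phi(x)=x^2/2$, $f_i=0$, $r(x)=\Delta|x|$, $\mathcal M=\{0\}$ and $x_{i,1}=0$, with i.i.d. symmetric noises.

**Theorem 3.** *Consider the scalar problem with $\mathcal N(0,\sigma^2)$ noises, on any fixed network satisfying Assumption 2. The owner satisfies*
$$Q\Big(\frac{m\Delta}{\sigma\sqrt V}\Big)\le\rho_\ell\le17\,Q\Big(\frac{m\Delta}{\sigma\sqrt V}\Big).$$

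Centralized proximal SGD with batch size $K$ is the case of one agent with noise variance $\sigma^2/K$. Its miss frequency is therefore within a factor $17$ of $Q(\sqrt K\Delta/\sigma)$. Hence the owner behaves like a batch of size $m^2/V$, although the network draws only $m$ samples per step. The gain comes from averaging over time as well as over agents. The effective batch size is at least $m^2/2$ on every undirected network, including the path. On the directed cycle it is of order $m^{3/2}$.

The next result treats all other splits.

**Theorem 4.** *Fix a split $w$ and a network satisfying Assumption 2.*

*(a) The scalar problem admits noises satisfying Assumption 1 for which every agent has*
$$\rho_i\ge\tfrac12\exp\{-2(mw_i\Delta/\kappa)^{1/\theta}\}.$$

*(b) If $\max_iw_i<1$, there is a noiseless $\ell_1$-regularized instance satisfying Assumptions 3 and 4 on which $x_{i,t}\notin\mathcal M$ for all $i$ and all $t\ge2$.*

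By (a), no split or network improves the order of the exponent that an owner attains on an undirected network. Under equal shares, the miss frequency does not even tend to zero as $m$ grows. Without noise, letting $\kappa\to0$ in (6) gives $\rho_\ell=0$. By (b), this property characterizes the splits with an owner.

We now turn to the objective value. Here Assumptions 3 and 4 are replaced by the following.

**Assumption 5.** The norm is Euclidean, $\mathcal X=\mathbb R^n$ and $\Phi=\frac12\|\cdot\|^2$. Each $\nabla f_i$ is $L$-Lipschitz, $r$ is proper, closed and convex, and $F$ has a minimizer $x^*$. All $m\ge2$ agents start within distance $R$ of $x^*$. The matrix $W_t=W$ is symmetric.

Keep the notation $g_i=\nabla f_i(x^*)$, and put
$$\lambda=\|W-J\|_2,\qquad \chi=6+8\log\frac1{1-\lambda},\qquad \Upsilon=\max_i\|g_i\|\cdot\max_{j\ne\ell}\mathbb E_j\tau .$$
By (1), $\lambda\le1-\eta/(4m^2)$, so $\chi=\mathcal O(\log(m/\eta))$.

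**Theorem 5.** *Let Assumptions 1, 2 and 5 hold, let $\ell$ be the owner, and let $\alpha_t=\alpha\le(1-\lambda)/(120Lm)$. For $0<\delta<1$, put*
$$u=C_\theta\Big[\sqrt{\log(e/\delta)}+T^{-1/2}\log^{1+\theta}(emT/\delta)\Big].$$
*With probability at least $1-\delta$, the average $\widetilde x_\ell^T=\frac1T\sum_{t=2}^{T+1}x_{\ell,t}$ satisfies*
$$F(\widetilde x_\ell^T)-F(x^*)\le\mathcal E(u):=\frac{4R^2+6\alpha^2\Upsilon^2}{\alpha T}+12L\alpha^2\Upsilon^2+\frac{3\chi\alpha\kappa^2u^2}{m}.$$

Choosing $\alpha$ as the minimum of $\frac R{\kappa u}\sqrt{\frac m{\chi T}}$, $\big(\frac{R^2}{L\Upsilon^2T}\big)^{1/3}$, $\frac{1-\lambda}{120Lm}$ and $\frac R\Upsilon$ gives
$$\mathcal E(u)=\mathcal O\Big(R\kappa u\sqrt{\frac{\chi}{mT}}+\frac{(L\Upsilon^2R^4)^{1/3}}{T^{2/3}}+\frac{LmR^2}{(1-\lambda)T}+\frac{R\Upsilon}T\Big).$$
Up to $\sqrt\chi$, the leading term is the centralized rate for $mT$ samples. The bounds of [1] allow nonsmooth losses but show no speedup. They also exclude indicator functions and the elastic net on $\mathbb R^n$, which Theorem 5 covers. The speedups in [9], [10] concern stationarity for nonconvex losses and use modified recursions.

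In the same setting, Theorem 2 has a finite-time form that applies to the distributed Lasso.

**Corollary 1.** *In Theorem 5, let $r=\mu\|\cdot\|_1$, with $\mathcal M$ and $\Delta>0$ given by (3). Then*
$$\frac1T\sum_{t=2}^{T+1}\mathbb P(x_{\ell,t}\notin\mathcal M)\le C_\theta e^{-c_\theta(m\Delta/\kappa)^{1/\theta}}+\frac2\Delta\Big(\frac{R+\alpha\Upsilon}{\alpha T}+\sqrt{2L\,\mathcal E(C_\theta)}\Big).$$

**Remark 1.** Theorem 5 fails for equal shares, even without noise. Let $4$ divide $m$, and take $n=4$, $r=\|\cdot\|_1$ and $f_i(x)=-2[x]_{k(i)}$, with each coordinate assigned to $m/4$ agents. Start all agents at $(1,1,1,1)$. The iterates stay nonnegative, where $F=\frac12\|\cdot\|_1$, and
$$[x_{i,t+1}]_{k(i)}\ge\max\{\alpha,1-\alpha t\}.$$
Considering $\alpha\ge T^{-1/2}$ and $\alpha<T^{-1/2}$ separately gives $F(\widetilde x_i^T)-F(x^*)\ge1/(8\sqrt T)$ for all $i$, all $\alpha$ and $T\ge4$. An owner attains $\mathcal O(T^{-2/3})$.

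**Remark 2.** Theorem 2 needs a fixed network. Take a noiseless Euclidean problem on $\mathbb R$ with $m=2$, $r=|x|$, $f_1=0$, $f_2=-3x/2$ and owner $1$. Let $W_t=I$ for odd $t$ and $W_t=J$ for even $t$. The sum of the two iterates changes by $\alpha_t(3/2-s_t)$, where $s_t\le2$ is the owner's subgradient. Moreover, $s_t=0$ if $t$ is odd and $x_{1,t}=0$. Lemma 1(b) below and summation by parts show that the averages of $s_t$ tend to $3/2$. Thus $s_t$ vanishes at most a quarter of the time, and $\rho_1\ge1/4$.

**Remark 3.** The modified methods [3]–[6] identify after finitely many steps, which is stronger than a small miss frequency. Theorem 4(a) rules this out for (4) under every split. However, if the owner's own gradient is noiseless, the term $s=0$ drops out of the proof of (6). For symmetric $W$, one may then replace $V$ by $1-W_{\ell\ell}$. Weakening the owner's links makes $\rho_\ell$ arbitrarily small at fixed $m$.

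## IV. Preliminary lemmas and basic estimates

The optimality condition of (4) states that, for all $x\in\mathcal X$,
$$\langle\nabla\Phi(y_{i,t})-\nabla\Phi(x_{i,t+1})-\alpha_t\widehat g_{i,t},\,x_{i,t+1}-x\rangle\ge\alpha_t[\psi_i(x_{i,t+1})-\psi_i(x)].\tag{7}$$
The first lemma is the in-expectation form of estimates in [1]. Its constants may depend on the instance and the network.

**Lemma 1.** *Under Assumptions 1(a) and 2–4, for all $i,j$:*

*(a) $x_{i,t+1}-y_{i,t}$ and $x_{i,t}-x_{j,t}$ are $\mathcal O(\alpha_t)$ in $L^2$;*

*(b) $\mathbb E\|x_{i,t}-x^*\|^2=\mathcal O(\log(t+1))$;*

*(c) $\frac1T\sum_{t\le T}\mathbb P(\|x_{j,t}-x^*\|>\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Taking $x=y_{i,t}$ in (7) gives $\|x_{i,t+1}-y_{i,t}\|\le\alpha_t(\|\widehat g_{i,t}\|_*+mG)$. Unrolling the averaging steps and using (1) bounds $x_{i,t}-x_{j,t}$ in $L^2$ by $\mathcal O(\gamma^t+\sum_{s<t}\gamma^{t-s}\alpha_s)=\mathcal O(\alpha_t)$. This proves (a).

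Taking $x=x^*$ in (7), the three-point identity gives
$$D_\Phi(x^*\|x_{i,t+1})\le D_\Phi(x^*\|y_{i,t})-\alpha_t\big[\langle\widehat g_{i,t},x_{i,t+1}-x^*\rangle+\psi_i(x_{i,t+1})-\psi_i(x^*)\big].$$
By (a), replacing $x_{i,t+1}$ by $x_{i,t}$ changes the expected bracket by $\mathcal O(\alpha_t)$. The noise term then has mean zero. Apply convexity of $f_i$, and replace $x_{i,t}$ by $x_{j,t}$ at a further cost $\mathcal O(\alpha_t)$. With $a_t=\sum_i\mathbb ED_\Phi(x^*\|x_{i,t})$, separate convexity and double stochasticity give
$$a_{t+1}\le a_t-m\alpha_t\mathbb E[F(x_{j,t})-F(x^*)]+\mathcal O(\alpha_t^2).$$
This proves (b), and also $\sum_{t\le T}\mathbb E[F(x_{j,t})-F(x^*)]=\mathcal O(\sqrt T\log T)$. By convexity and uniqueness, $F-F(x^*)$ is bounded away from zero outside any ball about $x^*$. Markov's inequality gives (c). ∎

We use two inequalities of Pinelis [16, Theorems 3.1 and 4.1]. Write $\phi(x)=e^x-1-x$, and let $\mathbb E_{k-1}$ denote conditional expectation given the past.

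**Lemma 2.** *Let $(d_k)$ be martingale differences in a Euclidean space, and let $M=\max_K\|\sum_{k\le K}d_k\|$.*

*(a) If $v>0$ and $\mathbb E_{k-1}\phi(v\|d_k\|)\le b_k$ for constants $b_k$, then $\mathbb P(M\ge u)\le2e^{-vu}\prod_k(1+b_k)$.*

*(b) For $p\ge2$ and an absolute constant $C$,*
$$\|M\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_k\mathbb E_{k-1}\|d_k\|^2\Big)^{1/2}\Big\|_{L^p}+Cp\,\big\|\max_k\|d_k\|\big\|_{L^p}.$$

The next bound is of a known type; see [17] for scalar martingales. We prove it because its constants must not depend on the number of terms.

**Lemma 3.** *In Lemma 2, suppose that $\|d_k\|\le a_k\zeta_k$, where the constants $a_k\ge0$ satisfy $\sum_ka_k^2\le1$, and $\mathbb E_{k-1}\exp(\zeta_k^{1/\theta})\le2$. Then $\mathbb P(M\ge u)\le C_\theta\exp(-c_\theta u^{1/\theta})$.*

*Proof.* Put $\beta=1/\theta$. We may assume $u\ge12$.

Suppose first that $1<\beta\le2$, and let $\beta'=\beta/(\beta-1)\ge2$. For $s\le1$, we have $\mathbb E_{k-1}\phi(s\zeta_k)\le s^2\mathbb E_{k-1}e^{\zeta_k}\le6s^2$. For $s>1$, the inequality $s\zeta\le s^{\beta'}+\zeta^\beta$ gives $1+\mathbb E_{k-1}\phi(s\zeta_k)\le e^{2s^{\beta'}}$. Hence, for $v\ge1$, Lemma 2(a) applies with $1+b_k=\exp(6a_k^2v^{\beta'})$. The choice $v=(u/12)^{\beta-1}$ gives the bound $2\exp\{-6(u/12)^\beta\}$.

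Now suppose that $\beta\le1$. Choose $K=K(\theta)$ with $\mathbb E_{k-1}[(1+\zeta_k^2)e^{\zeta_k^\beta/2}]\le K$, and let $d_k'=d_k\mathbb 1\{\|d_k\|\le u\}$. Then
$$\mathbb P(d_k'\ne d_k)\le Ka_k^2e^{-u^\beta/2},\qquad \|\mathbb E_{k-1}d_k'\|\le Ka_k^2 .$$
For $v=u^{\beta-1}/2$, we have $v\|d_k'\|\le\zeta_k^\beta/2$. Since $\phi(x)\le x^2e^x$,
$$\mathbb E_{k-1}\phi(v\|d_k'-\mathbb E_{k-1}d_k'\|)\le a_k^2e^K\,\mathbb E_{k-1}[(\zeta_k+K)^2e^{\zeta_k^\beta/2}]\le C_\theta a_k^2 .$$
Apply Lemma 2(a) to the centered truncations at level $u-K$, and add the probability that some term was truncated. The total is at most $C_\theta e^{-u^\beta/2}$. ∎

## V. Deriving core bounds

### A. Estimates on the distance to the manifold

We subtract the linear process (5) from the iterates:
$$z_{j,t}=x_{j,t}-\alpha_tH^{-1}N_{j,t},\qquad \widehat z_{j,t}=\sum_k[W_t]_{jk}z_{k,t}.$$
Note that $z_{\ell,t}=x_{\ell,t}$. Put
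$$\mathcal L_t=\sum_jd(z_{j,t}),\qquad I_t=\mathbb 1\{x_{\ell,t+1}\notin\mathcal M\}.$$
Let $\mathcal P_t$ consist of the points $x_{j,t},y_{j,t},z_{j,t},\widehat z_{j,t},x_{j,t+1},z_{j,t+1}$ for all $j$. Write its diameter in $|\cdot|$ as $\alpha_tK_t$.

**Proposition 1.** *In the setting of Theorem 1, fix $\epsilon>0$. There is a ball $\Omega$ about $x^*$ such that, for all large $t$, on the event $\mathcal P_t\subset\Omega$,*
$$\mathcal L_{t+1}\le\mathcal L_t+\alpha_tI_t(|Z_t|_*-m\Delta)+3m\epsilon\alpha_t(1+K_t).$$

*Proof.* Choose $\Omega\subset\operatorname{int}\mathcal X$ so that $\pi(\Omega)\subset\mathcal X$, inequality (2) holds on $\Omega$, and, for $x,y\in\Omega$ and $g\in\partial f_j(x)$,
$$|\nabla\Phi(x)-\nabla\Phi(y)-H(x-y)|_*\le\epsilon|x-y|,\qquad |g-g_j|_*\le\epsilon,$$
$$|\pi(y)-\pi(x)-\pi'(x)(y-x)|\le\epsilon|x-y|.\tag{8}$$
The subgradient bound is available because $f_j$ is convex and differentiable at $x^*$. Take $t$ so large that $\alpha_t/\alpha_{t+1}\le1+\epsilon$, and put $\epsilon_t=\epsilon\alpha_t(1+K_t)$.

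*Averaging.* Expand the map $x\mapsto x-\pi(x)$ at $\widehat z_{j,t}$ using (8), and average over the points $z_{k,t}$. The linear terms cancel, so
$$d(\widehat z_{j,t})\le\sum_k[W_t]_{jk}d(z_{k,t})+\epsilon_t.\tag{9}$$

*Agents $j\ne\ell$.* Their step is $\nabla\Phi(x_{j,t+1})-\nabla\Phi(y_{j,t})=-\alpha_t\widehat g_{j,t}$. By (5),
$$z_{j,t+1}-\widehat z_{j,t}=\big[x_{j,t+1}-y_{j,t}-\alpha_tH^{-1}(\xi_{j,t}-g_j)\big]+\Big(\frac{\alpha_t}{\alpha_{t+1}}-1\Big)(x_{j,t+1}-z_{j,t+1}).$$
Each of the two terms has norm at most $\epsilon_t$. Hence
$$d(z_{j,t+1})\le d(\widehat z_{j,t})+2\epsilon_t.\tag{10}$$

*The owner.* We claim that
$$d(z_{\ell,t+1})\le d(\widehat z_{\ell,t})+\alpha_tI_t(|Z_t|_*-m\Delta)+2\epsilon_t.\tag{11}$$
If $I_t=0$, the left side vanishes. Otherwise we use, as in [15], that sharpness makes the step aim at $\mathcal M$. Write $x=x_{\ell,t+1}$, $\widehat z=\widehat z_{\ell,t}$ and $\nu=(x-\pi(x))/d(x)$. Test (7) at $\pi(x)$, apply (2), and divide by $d(x)$:
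$$\langle\nabla\Phi(y_{\ell,t})-\nabla\Phi(x)-\alpha_t\widehat g_{\ell,t}+\alpha_tm\bar g,\nu\rangle\ge\alpha_tm\Delta .$$
Since $Hy_{\ell,t}=H\widehat z+\alpha_t[W_tN_t]_\ell$, it follows that
$$\langle H(\widehat z-x),\nu\rangle+\alpha_t|Z_t|_*+\epsilon_t\ge\alpha_tm\Delta .$$
The range of $\pi'(x)$ is tangent to $\mathcal M$ at $\pi(x)$, and so is $H$-orthogonal to $\nu$. Decompose
$$\widehat z-x=(\widehat z-\pi(\widehat z))+(\pi(\widehat z)-\pi(x))-(x-\pi(x)).$$
By (8), $\langle H(\widehat z-x),\nu\rangle\le d(\widehat z)+\epsilon_t-d(x)$. This proves (11).

Finally, sum (9)–(11) over the agents and use that the columns of $W_t$ sum to one. ∎

### B. Estimates on the noise reaching the owner

**Proposition 2.** *For a fixed network satisfying Assumption 2, $\sum_{s\ge0}h_{j,s}=1$ for every $j$. Moreover, statements (a) and (b) of Theorem 2 hold.*

*Proof.* The expected numbers of visits during an excursion from $\ell$ form the unique invariant measure with mass one at $\ell$ [18, Theorems 1.7.5–1.7.6]. This measure is constant because $W$ is doubly stochastic. This proves the first claim. In particular, $q_s=\sum_jh_{j,s}=\mathbb P_\ell(\tau>s)$ satisfies $\sum_sq_s=m$.

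The row vector $h_s=(h_{j,s})_j$ equals $e_\ell^\top(W\Pi)^s$. If $W$ is symmetric and $s\ge1$, then
$$\|h_s\|_2^2=e_\ell^\top(W\Pi)^s(\Pi W)^se_\ell=e_\ell^\top(W\Pi)^{2s-1}We_\ell=\mathbb P_\ell(\tau=2s).$$
Since $\|h_0\|_2=1$ and $\mathbb P_\ell(\tau=1)=W_{\ell\ell}$, statement (a) follows.

For (b), assume $m\ge2$ and put $a_s=\|h_s\|_2^2$. Then
$$a_s-a_{s+1}\ge\|h_s\|_2^2-\|h_sW\|_2^2=\sum_{j<k}[WW^\top]_{jk}(h_{j,s}-h_{k,s})^2 .$$
Whenever $W_{jk}>0$, we have $[WW^\top]_{jk}\ge W_{jk}W_{kk}\ge\eta^2$.

Fix $s\ge1$, so that $h_{\ell,s}=0$, and let $M=\max_jh_{j,s}\ge a_s/q_s$. Follow a simple path from a maximizing vertex to $\ell$, and stop at the first value at most $M/2$. This uses at most $2q_s/M$ edges. Cauchy–Schwarz along the path gives
$$a_s-a_{s+1}\ge\frac{\eta^2M^3}{8q_s}\ge\frac{\eta^2a_s^3}{8q_s^4},\qquad\text{and hence}\qquad a_{s+1}^{-2}-a_s^{-2}\ge\frac{\eta^2}{4q_s^4}.$$
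Sum from $s$ to $2s-1$. Since $q_s\le1$ is nonincreasing, we get $a_{2s+1}\le a_{2s}\le2q_s/(\eta\sqrt s)$. Therefore
$$V\le2+\frac4\eta\sum_{s\ge1}\frac{q_s}{\sqrt s}\le2+\frac4\eta\sum_{s=1}^m\frac1{\sqrt s}\le\frac{10\sqrt m}\eta .$$

On the directed cycle, consider the vertex $j$ steps after $\ell$, where $1\le j<m$. Here $h_{j,s}=\binom{s-1}{j-1}2^{-s}$. This is the law of the time of the $j$th head in fair coin tossing, which has variance $2j$. By Chebyshev's inequality, at least half of its mass lies on at most $5\sqrt j$ integers. Thus $\sum_sh_{j,s}^2\ge1/(20\sqrt m)$. The same bound holds at $\ell$, and summing gives $V\ge\sqrt m/20$. ∎

### C. A Lyapunov metric of small trace

The usual Euclidean Lyapunov function pays for the noise of all $m$ agents. When only one agent takes a proximal step, a metric of trace $\chi$ can be used instead.

**Proposition 3.** *Under Assumptions 2 and 5, there is a symmetric matrix $P$ with*
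$$I/m\preceq P\preceq I,\quad P\mathbf 1=\mathbf 1,\quad Pe_\ell=e_\ell,\quad \operatorname{tr}P\le\chi,\quad P-WPW\succeq\tfrac{1-\lambda}6(P-J).$$

*Proof.* Group the eigenvalues $\lambda'$ of $W$ on $\mathbf 1^\perp$ by sign, counting zero as positive, and by the condition
$$1-|\lambda'|\in(3s/5,s],\qquad s\in\{1,3/5,(3/5)^2,\dots\}.$$
A nonempty group has $s\ge1-\lambda$, so there are at most $2+4\log\frac1{1-\lambda}$ of them. On the spectral subspace $\mathcal S$ of a group, $W=\pm(1-4s/5)I+A$ with $\|A\|_2\le s/5$.

Let $b$ be the projection of $e_\ell$ on $\mathcal S$. If $b=0$, set $P_{\mathcal S}=0$. Otherwise orthonormalize $b,Ab,A^2b,\dots$, as in the Lanczos process. This gives a basis $v_0,v_1,\dots$ of a $W$-invariant subspace, in which $A$ is tridiagonal. Set
$$P_{\mathcal S}=\sum_k2^{-k}v_kv_k^\top .$$
Then $P_{\mathcal S}e_\ell=b$ and $\operatorname{tr}P_{\mathcal S}\le2$.

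On this subspace, conjugation by $P_{\mathcal S}^{1/2}$ multiplies the three diagonals of $A$ by $1$, $\sqrt2$ and $1/\sqrt2$. Consequently
$$\|P_{\mathcal S}^{1/2}WP_{\mathcal S}^{-1/2}\|_2\le1-\frac{4s}5+\Big(1+\sqrt2+\frac1{\sqrt2}\Big)\frac s5\le1-\frac s6 .$$
The orthogonal complement is $W$-invariant and is annihilated by $P_{\mathcal S}$. Hence $P_{\mathcal S}-WP_{\mathcal S}W\succeq\frac{1-\lambda}6P_{\mathcal S}$ on all of $\mathbb R^m$.

Take $P=(1-\frac1m)(J+\sum_{\mathcal S}P_{\mathcal S})+\frac1mI$. The claims follow from the orthogonality of the subspaces and from $I-W^2\succeq(1-\lambda)(I-J)$. ∎

For matrices, write $\|\cdot\|$ for the Frobenius norm and $\|A\|_P^2=\langle A,PA\rangle$. Define $U_\ell=0$ and $U_j=-\mathbb E_j\sum_{s<\tau}g_{\omega_s}$ for $j\ne\ell$. Then $\|U_j\|\le\Upsilon$ and
$$U=WU-\mathbf g+e_\ell\, m\bar g.\tag{12}$$
The rows $j\ne\ell$ of (12) follow by conditioning on the first step. Row $\ell$ then follows by summing all rows.

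Let $X_t$ have rows $x_{i,t}$, and let $\Gamma_t$ have rows $\nabla f_i(x_{i,t})-g_i$. Put
$$E_t=X_t-\mathbf 1x^*-\alpha U,\qquad Y_t=WE_t-\alpha\Gamma_t .$$
The functions
$$\widetilde f_i(x)=f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle,\qquad \widetilde r(x)=r(x)-r(x^*)+\langle\bar g,x-x^*\rangle$$
are nonnegative, and $F-F(x^*)=\frac1m\sum_i\widetilde f_i+\widetilde r$.

**Proposition 4.** *In the setting of Theorem 5,*
$$\|E_{t+1}\|_P^2+2\alpha m\,\widetilde r(x_{\ell,t+1})\le\|Y_t+\alpha\Xi_t\|_P^2,\tag{13}$$
$$\|Y_t\|_P^2+\alpha\sum_i\widetilde f_i(x_{\ell,t})+\frac\alpha{4L}\|\Gamma_t\|^2\le\|E_t\|_P^2+6Lm\alpha^3\Upsilon^2.\tag{14}$$

*Proof.* By (4) and (12), $Y_t+\alpha\Xi_t=E_{t+1}+\alpha m\,e_\ell s$ for some $s\in\partial\widetilde r(x_{\ell,t+1})$. Expand the square. Since $Pe_\ell=e_\ell$ and $U_\ell=0$, the cross term is
$$2\alpha m\langle s,x_{\ell,t+1}-x^*\rangle\ge2\alpha m\,\widetilde r(x_{\ell,t+1}).$$
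This proves (13).

For (14), drop the index $t$. Put $E^\perp=(I-J)E$ and $\mathcal C=\|E^\perp\|_P^2=\langle E,(P-J)E\rangle$. Since $P\succeq I/m$ and $P\succeq e_\ell e_\ell^\top$, we have $\|E^\perp\|^2\le m\mathcal C$ and $\|E_\ell^\perp\|^2\le\mathcal C$. Hence
$$\sum_i\|x_i-x_\ell\|^2\le2\big(\|E^\perp\|^2+m\|E^\perp_\ell\|^2\big)+2\alpha^2\|U\|^2\le4m\mathcal C+2m\alpha^2\Upsilon^2 .$$
Smoothness and convexity give
$$\langle\Gamma,X-\mathbf 1x^*\rangle\ge\sum_i\widetilde f_i(x_i)+\frac{\|\Gamma\|^2}{2L},\qquad \widetilde f_i(x_\ell)\le2\widetilde f_i(x_i)+L\|x_i-x_\ell\|^2 .$$
Also, $PWE=X-\mathbf 1x^*-A$ with $A=\alpha U+(I-PW)E^\perp$, and $\|A\|^2\le2m\alpha^2\Upsilon^2+8m\mathcal C$. Using $\langle\Gamma,A\rangle\le\|\Gamma\|^2/(4L)+L\|A\|^2$, we obtain
$$\langle\Gamma,PWE\rangle\ge\frac12\sum_i\widetilde f_i(x_\ell)+\frac{\|\Gamma\|^2}{4L}-10Lm\,\mathcal C-3Lm\alpha^2\Upsilon^2 .$$
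By Proposition 3,
$$\|Y\|_P^2\le\|E\|_P^2-\tfrac{1-\lambda}6\mathcal C-2\alpha\langle\Gamma,PWE\rangle+\alpha^2\|\Gamma\|^2 .$$
The stepsize satisfies $20\alpha Lm\le(1-\lambda)/6$ and $\alpha\le1/(4L)$, so (14) follows. ∎

## VI. Proofs of main theorems

*Proof of Theorem 1.* By (1), there is a fixed $k$ such that column $\ell$ of every product $W_{t+k}\cdots W_t$ has entries at least $1/(2m)$. The nonnegative matrix $\Pi W_{t+k}\cdots\Pi W_t\Pi$ therefore has row sums at most $1-1/(2m)$. It follows that $N_t$ is bounded in $L^2$. Lemma 1 then gives
$$\sup_t\mathbb EK_t^2<\infty,\qquad \mathbb E\mathcal L_t=\mathcal O\big(\sqrt{\log(t+1)}\big),\qquad \frac1T\sum_{t\le T}\mathbb P(\mathcal P_t\not\subset\Omega)\to0 .$$

We always have $\mathcal L_{t+1}\le\mathcal L_t+m\alpha_tK_t$ and
$$I_t(|Z_t|_*-m\Delta)\le(|Z_t|_*-a)_+-(m\Delta-a)I_t.\tag{15}$$
Together with Proposition 1, these give, for large $t$,
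$$(m\Delta-a)I_t\le\frac{\mathcal L_t-\mathcal L_{t+1}}{\alpha_t}+(|Z_t|_*-a)_++3m\epsilon(1+K_t)+m(K_t+\Delta)\mathbb 1\{\mathcal P_t\not\subset\Omega\}.$$
Take expectations and average over $t\le T$. By summation by parts, the first term contributes at most $\mathcal O(\sqrt{\log T/T})$. The last term contributes $o(1)$ by Cauchy–Schwarz. Let $T\to\infty$, and then let $\epsilon\to0$. ∎

*Proof of Theorem 2.* Unrolling (5) and using $\sum_sh_{j,s}=1$ gives
$$Z_t=Z_t^0+\sum_{s\ge t}\sum_jh_{j,s}g_j,\qquad Z_t^0=\sum_{s<t}\sum_jh_{j,s}\xi_{j,t-s}.$$
The deterministic term tends to zero. Order the noises by time and then by agent. By Assumption 1 they are martingale differences in this order, with the same conditional sub-Weibull bounds. Lemma 3, applied in the Euclidean norm $|\cdot|_*$, yields
$$\mathbb P(|Z_t^0|_*\ge\kappa\sqrt V u)\le C_\theta e^{-c_\theta u^{1/\theta}}.$$
Put $b=m\Delta/(\kappa\sqrt V)$. For $b\ge1$,
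$$\frac2{m\Delta}\mathbb E\Big(|Z_t^0|_*-\frac{m\Delta}2\Big)_+\le\frac2b\int_{b/2}^\infty C_\theta e^{-c_\theta u^{1/\theta}}du\le C_\theta e^{-c_\theta b^{1/\theta}}.\tag{16}$$
Theorem 1 with $a=m\Delta/2$ gives (6). For $b<1$, inequality (6) holds after enlarging $C_\theta$. Parts (a) and (b) are contained in Proposition 2.

For (c), group the terms of $Z_t^0$ by time. The group with lag $s$ has norm at most $\kappa q_s\zeta$, where $\zeta$ is a convex combination of the variables $\|\xi_{j,t-s}\|_*/\kappa$. If $\theta\le1$, Jensen's inequality bounds the conditional mean of $\exp(\zeta^{1/\theta})$ by $2$. If $\theta>1$, applying it to the convex function $x\mapsto\exp\{(x+\theta^\theta)^{1/\theta}\}$ gives the bound $2e^\theta$. In both cases $\zeta/C_\theta$ satisfies the hypothesis of Lemma 3. Since $\sum_sq_s^2\le m$, the argument above applies with $m$ in place of $V$. ∎

*Proof of Theorem 3.* Put $b=m\Delta/(\sigma\sqrt V)$. The upper bound is trivial for $b<1$, since $17Q(1)>1$. For $b\ge1$, let $c=b-1/b$, so that $c^2\ge b^2-2$. The variable $Z_t$ is centered Gaussian with variance at most $\sigma^2V$. Apply Theorem 1 with $a=c\sigma\sqrt V$, and use the Mills ratio bound $Q(x)\ge x\varphi(x)/(1+x^2)$ twice:
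$$\rho_\ell\le2b\,[\varphi(c)-cQ(c)]\le\frac{2b\varphi(c)}{1+c^2}\le2e\,\frac{1+b^2}{1+c^2}\,Q(b)\le6e\,Q(b)\le17Q(b).$$

For the lower bound, unroll the linear updates of the other agents. Then $x_{\ell,t+1}$ is obtained by soft-thresholding $A_t+S_t$ at level $\alpha_tm\Delta$, where
$$A_t=\sum_{s=1}^t\mathbb P_\ell(\tau=s)\,x_{\ell,t+1-s},\qquad S_t=\sum_{s<t}\sum_j\alpha_{t-s}h_{j,s}\xi_{j,t-s}.$$
By induction, both are odd and nondecreasing functions of the noises. Harris' inequality [19] states that increasing events of independent variables are positively correlated. With symmetry, it gives
$$\mathbb P(x_{\ell,t+1}\ne0)\ge2\,\mathbb P(A_t\ge0)\,\mathbb P(S_t>\alpha_tm\Delta)\ge\mathbb P(S_t>\alpha_tm\Delta).$$
The variable $S_t/\alpha_t$ is centered Gaussian. Its variance is at least $\sigma^2\sum_{s<t}\|h_s\|_2^2$, which tends to $\sigma^2V$. Hence $\rho_\ell\ge Q(b)$. ∎

*Proof of Theorem 4.* (a) Take symmetric noises with $\mathbb P(|\xi|>u)=\exp\{-2(u/\kappa)^{1/\theta}\}$. Then $\mathbb E\exp\{(|\xi|/\kappa)^{1/\theta}\}=2$. The iterate $x_{i,t+1}$ is nonzero exactly when $|y_{i,t}+\alpha_t\xi_{i,t}|>\alpha_tmw_i\Delta$. By symmetry, this has conditional probability at least $\frac12\mathbb P(|\xi|>mw_i\Delta)$.

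(b) Take Euclidean geometry on $\mathbb R^m$, $r=\|\cdot\|_1$, and
$$f_j(x)=-(mw_j+\epsilon)[x]_j,\qquad 0<\epsilon<m(1-\max_iw_i).$$
The unique minimizer is $0$. By (3), $\mathcal M=\{0\}$ and $\Delta=1-\max_iw_i-\epsilon/m>0$. Starting from $0$, all iterates stay nonnegative, and $[x_{i,t+1}]_i=[y_{i,t}]_i+\alpha_t\epsilon>0$. ∎

*Proof of Theorem 5.* Put $b_t=\|Y_t\|_P^2$, which is $\mathcal F_{t-1}$-measurable, and $\mathcal B=\alpha mT\mathcal E(u)$. By (14), $b_1\le2mR^2+3m\alpha^2\Upsilon^2$. Add (13) at time $t$ to (14) at time $t+1$, and sum. For $K\le T$, this gives
$$b_{K+1}+\alpha m\sum_{t=2}^{K+1}[F(x_{\ell,t})-F(x^*)]\le b_1+6Lm\alpha^3\Upsilon^2T+2\alpha\sum_{t\le K}\langle\Xi_t,PY_t\rangle+\alpha^2\sum_{t\le T}\|\Xi_t\|_P^2.\tag{17}$$

We apply Lemma 2(b) to two martingales, both ordered by time and then by agent.

- The first has increments $\langle\xi_{j,t},[PY_t]_j\rangle\mathbb 1\{b_t\le\mathcal B\}$. Since $\|PY_t\|^2\le b_t$, these are bounded by $\sqrt{\mathcal B}\|\xi_{j,t}\|$. Their total conditional variance is at most $C_\theta\kappa^2T\mathcal B$.
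- The second has terminal value $(P^{1/2}\Xi_t)_{t\le T}\in\mathbb R^{Tmn}$. Its increments have norms $\sqrt{P_{jj}}\|\xi_{j,t}\|\le\|\xi_{j,t}\|$. Their total conditional variance is at most $C_\theta\kappa^2T\chi$.

A union bound gives $\big\|\max_{j,t}\|\xi_{j,t}\|\big\|_{L^p}\le C_\theta\kappa(p+\log(mT))^\theta$. Take $p=2+\log(1/\delta)$ and apply Markov's inequality to both martingales. With probability at least $1-\delta$,
$$\max_{K\le T}\sum_{t\le K}\langle\Xi_t,PY_t\rangle\mathbb 1\{b_t\le\mathcal B\}\le\kappa u\sqrt{T\mathcal B},\qquad \sum_{t\le T}\|\Xi_t\|_P^2\le\kappa^2u^2T\chi .$$

Work on this event. We have $b_1\le\mathcal B$. If $b_1,\dots,b_K\le\mathcal B$, the right side of (17) is at most
$$b_1+6Lm\alpha^3\Upsilon^2T+(\chi+2)\alpha^2\kappa^2u^2T+\mathcal B/2\le\mathcal B,$$
where we used $\chi\ge6$. Hence $b_{K+1}\le\mathcal B$. By induction, the left side of (17) is at most $\mathcal B$ for $K=T$. Divide by $\alpha mT$ and use the convexity of $F$. ∎

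*Proof of Corollary 1.* Repeat the proof of Proposition 1, starting (5) from $N_1=U$. By (12), we then have $Z_t=Z_t^0$. Now $\Phi$ is quadratic, $\pi$ is linear, the stepsize is constant and (2) is global. No localization is needed, and the only errors are the terms $\alpha\|\nabla f_j(x_{j,t})-g_j\|$. Thus
$$\mathcal L_{t+1}\le\mathcal L_t+\alpha I_t(\|Z_t^0\|-m\Delta)+\alpha\sqrt m\,\|\Gamma_t\|,\qquad \mathcal L_1\le m(R+\alpha\Upsilon).$$
Taking expectations in (13) and (14), with $\mathbb E\|\Xi_t\|_P^2\le C_\theta\kappa^2\chi$, gives
$$\sum_{t\le T}\mathbb E\|\Gamma_t\|^2\le2LmT\,\mathcal E(C_\theta).$$
Sum the recursion for $\mathcal L_t$ and use (15) with $a=m\Delta/2$. The result follows from Cauchy–Schwarz, inequality (16) and $V\le2$. As before, it is trivial when $m\Delta<\kappa\sqrt V$. ∎

## VII. Numerical illustration

We evaluate the proved bounds on the scalar problem; these numbers are not simulations. Take $m=60$, $\Delta=0.1$ and standard Gaussian noise. These match the default network size, regularization weight and noise level in the experiments of [1].

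| Method, each using 60 samples per step | Miss frequency |
|---|---|
| DCSMD with equal shares, any agent | at least $Q(0.1)>0.46$ |
| Centralized proximal SGD with batch size 60 | at least $Q(0.1\sqrt{60})>0.21$ |
| DCSMD owner, any fixed symmetric network | at most $17\,Q(6/\sqrt2)<2\times10^{-4}$ |

The first row follows from the argument for Theorem 4(a), and the other two from Theorem 3.

## VIII. Conclusions and discussions

The division of a regularizer leaves the optimization problem unchanged, but it determines whether DCSMD produces structured iterates. On every fixed undirected network, a single owner attains the best possible order of the identification exponent. For smooth losses it also attains linear speedup up to a logarithmic factor.

These guarantees concern the owner's iterate, which must be sent to any other agent that needs a structured output. The transient terms still depend on the topology and on the heterogeneity of the data. We do not know whether the factor $\sqrt\chi$ in Theorem 5 is necessary, or whether a time-dependent split can overcome the obstruction in Remark 2.
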